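# Label Order and the Implicit Bias of the Quadratic Partition Function Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic partition function bound is built by scanning the labels of a log-linear model one at a time. We ask which classifier the resulting majorization method selects when the data are separable, and whether the order of the scan matters. We prove that the iterates always converge in direction. The limit maximizes the margin relative to an explicit polyhedral gauge, which sums the distances from each score to the best score scanned before it. The loss is asymptotic to $N^*/(2\eta\,t\log t)$, where $\eta$ is the step size and $N^*$ is the value of the corresponding linear program. These results hold for any number of labels, any initialization and any $\eta\in(0,2)$, with no genericity or uniqueness assumption. With $n\ge3$ labels, reordering them can change the limiting predictions, and it can change the asymptotic loss by a factor of up to $n-1$, which is sharp. The curvature matrix is then not a Hessian in general, so the theory of mirror descent does not apply.

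## 1 Introduction

When a log-linear model can classify its training set perfectly, the unregularized likelihood has no maximizer. The parameters of a descent method diverge, and their limiting direction, which determines the predictions, is chosen by the method. This choice is called its implicit bias.

The bias is known for several families of methods. Gradient descent selects the Euclidean maximum-margin classifier [10, 11], and steepest descent maximizes the margin in its own norm [12, 13]. Mirror descent with a homogeneous potential uses the norm defined by that potential [14]; see [15] for a recent extension to momentum. Closest to our work, Pesme, Dragomir and Flammarion [16] treat continuous-time mirror flow for binary classification. They identify the limit through the shape of the potential at infinity, when the resulting margin problem has a unique solution. In each case the geometry comes from a given norm or potential.

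Bound majorization takes its geometry from an upper bound on the loss. Böhning and Lindsay [5] use a constant curvature matrix. For two labels, Jaakkola and Jordan [6] give a tighter bound, whose minimization is the Pólya–Gamma EM algorithm [7, 8, 9]. Jebara and Choromanska [2] extend it to any number of labels by a recursion over the labels. Stochastic and low-rank versions appear in [3, 4] and in the paper of Wang and Choromanska [1], which is our starting point. The recursion makes the curvature depend on the order of the labels. This cannot affect the minimizer of a strongly convex objective, which is the setting of [1]. However, [1] also proposes using the bound to steer training towards particular solutions, and for that one needs to know which solutions it already prefers.

In this paper we answer that question for the batch method on separable data. With two labels the continuous-time method is a mirror flow, and our answer is the one that [16] would predict. With more labels, the answer depends on their order. To our knowledge, neither the limit nor the exact rate of the discrete method was known, even for two labels.

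## 2 Method

Let $\{(x_j,y_j)\}_{j=1}^T$ be a training set with labels in $\{1,\dots,n\}$, $n\ge2$, and let $s_{jy}(\theta)=\theta^Tf_{x_j}(y)$ be the score of label $y$ on sample $j$. Labels are numbered in the order in which they are scanned. This order is fixed during training but may differ between samples. Put

$$\Lambda_{jy}=\log\sum_{i\le y}e^{s_{ji}},\qquad M_{jy}=\max_{i\le y}s_{ji},\qquad r_{jy}=s_{jy}-\Lambda_{j,y-1}\quad(y\ge2).$$

The negative log-likelihood is $L=\sum_j(\Lambda_{jn}-s_{jy_j})$. In Algorithm 1 of [1], the quantities $\log(\alpha/z)$ and $\mathbf l$ at label $y\ge2$ are $r_{jy}$ and $\nabla r_{jy}$. The curvature of the batch bound is therefore

$$\Sigma(\theta)=\sum_{j=1}^T\sum_{y=2}^n\frac{\nabla r_{jy}\nabla r_{jy}^T}{2w(r_{jy})},\qquad w(r)=r\coth(r/2),\quad w(0)=2. \tag{2.1}$$

**Theorem 1** ([2]). *For all $\theta,h\in\mathbb R^d$,*
$$L(\theta+h)\le L(\theta)+h^T\nabla L(\theta)+\tfrac12h^T\Sigma(\theta)h .$$

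We study the batch update of [1, 2] without regularization:

$$\theta^{t+1}=\theta^t-\eta\,\Sigma(\theta^t)^{-1}\nabla L(\theta^t),\qquad 0<\eta<2. \tag{2.2}$$

### 2.1 The limit on separable data

The *margins* of $\theta$ are the differences $s_{jy_j}(\theta)-s_{jy}(\theta)$ with $y\ne y_j$. Let $\gamma(\theta)$ be the smallest of them.

**Assumption 1.** Some $u$ has $\gamma(u)>0$, and the vectors $f_{x_j}(y)-f_{x_j}(y')$ span $\mathbb R^d$.

The second condition loses no generality: otherwise use the pseudoinverse in (2.2) and restrict to the span. Define

$$N=\sum_{j=1}^T\sum_{y=2}^n\big|s_{jy}-M_{j,y-1}\big|=\sum_{j=1}^T\Big(\sum_{y=2}^nM_{jy}+M_{jn}-\sum_{y=1}^ns_{jy}\Big). \tag{2.3}$$

The second form follows from $|a-b|=2\max(a,b)-a-b$. It shows that $N$ is convex and piecewise linear, although $N(-u)\neq N(u)$ in general. Hence

$$N^*=\min\{N(u):\ \gamma(u)\ge1\} \tag{2.4}$$

is a linear program.

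**Theorem 2.** *Under Assumption 1, for every $\theta^0$ and every $\eta\in(0,2)$ there are a solution $u^*$ of (2.4) and a constant $c>0$ such that*
$$\frac{\theta^t}{\log t}=u^*+O\big((\log t)^{-c}\big),\qquad L(\theta^t)=(1+o(1))\,\frac{N^*}{2\eta\,t\log t}.$$

The loss thus decays faster by a factor of order $\log t$ than under constant-step gradient descent [10]. Unlike the Euclidean margin, the program (2.4) involves only the scores, so it is invariant under invertible linear changes of the features.

The gauge appears because $2\theta^T\Sigma(\theta)\theta=N(\theta)+O(1)$. This makes $\gamma/N$ almost monotone along the iterates, and the difficulty is to show that it reaches its maximum. For mirror flows one does this by integrating the curvature along the path, which requires it to be a Hessian. Here it is not. For one sample with scores $(0,a,b)$ and $\sigma(a)=1/(1+e^{-a})$,

$$\partial_b\Sigma_{aa}-\partial_a\Sigma_{ab}=\frac{\sigma'(a)}{2w(b-\log(1+e^a))}\ne0 .$$

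We show instead that the scores which are tied in the limit follow a smaller system of the same kind, and we argue by induction on the dimension.

### 2.2 The effect of the label order

**Theorem 3.** *Under Assumption 1 the following hold.*

1. *The values of $N^*$ for two choices of order differ by a factor of at most $n-1$, and some data sets attain this factor.*
2. *Moving the observed label of a sample to the end of its scan never increases $N^*$.*
3. *Scanning every observed label first gives the largest $N^*$. The program (2.4) then maximizes the ratio of the smallest margin to the average margin, whatever the order of the other labels.*
4. *There is a three-class logistic regression problem with four training points, and an open set of inputs, on which two orders give different predictions for all large $t$, from any initialization.*

For gradient descent the normalized margin converges at rate $O(1/\log t)$ [10]. For the bound method no exponent works for all data sets.

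**Theorem 4.** *For every $\kappa\in(0,1)$ there is a data set with $n=3$ and $d=T=2$ on which, for every $\theta^0$ and $\eta\in(0,2)$,*
$$N(\theta^t)/\gamma(\theta^t)-N^*=(\log t)^{\kappa-1+o(1)}.$$

The example for part 4 of Theorem 3 is given next. All other proofs are in the Supplement.

## 3 An example

Consider logistic regression with three classes and inputs in $\mathbb R^3$, so that $f_x(y)=e_y\otimes x$. The training set consists of $x_i=e_i$ with label $i$ for $i=1,2,3$, and $x_4=(10,\frac34,\frac34)$ with label 1.

Write the margin of $x_i$ against $y\ne i$ as $1+a_{iy}$. These six numbers are coordinates for the classifier. With $A=a_{21}+a_{31}$, the margins of $x_4$ are

$$m_2=\tfrac{37}4-\tfrac34A+10a_{12}+\tfrac34a_{32},\qquad m_3=\tfrac{37}4-\tfrac34A+10a_{13}+\tfrac34a_{23}.$$

The constraints in (2.4) are $a_{iy}\ge0$ and $m_2,m_3\ge1$. By (2.3), a sample contributes its larger margin to $N$ if its observed label is scanned last, and the sum of its two margins otherwise.

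- **Order $(1,2,3)$.** Here $N\ge5+A+2\max\{1,\frac{37}4-\frac34A\}\ge18$. The value 18 is attained exactly when $A=11$ and the other four $a_{iy}$ vanish.
- **Order $(3,2,1)$.** Here $N\ge5+A+\frac{37}4-\frac34A\ge\frac{57}4$. The value $\frac{57}4$ is attained exactly when all $a_{iy}$ vanish.

For all these solutions, the score of class 1 at the input $(\alpha,1,1)$ exceeds each other score by $\alpha-1-A$. Fix $1<\alpha<12$. By Theorem 2, this input is eventually assigned to class 1 under the second order and to another class under the first. Both solution sets are compact, so the same holds on a neighbourhood that does not depend on the initialization.

## 4 Discussion

The order of the scan is a modelling choice when the data are separable. Putting the observed label last is asymptotically fastest. Putting it first is slowest, but gives a program that does not depend on how the classes are numbered.

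The results also bear on weak regularization. For fixed $t$, the iterates with ridge coefficient $\lambda$ converge to those of (2.2) as $\lambda\to0$, while the direction of the regularized minimizer tends to the Euclidean maximum-margin direction [21]. The limits $t\to\infty$ and $\lambda\to0$ therefore do not commute in general.

Our statements are asymptotic, with constants that depend on the data and the initialization. If (2.4) has several solutions, we prove convergence to one of them but do not identify it. The stochastic and low-rank methods of [1] use different curvature matrices, and their bias remains open.

---

# Supplementary material

## A Proof for Theorem 2: limit direction and rate

The use of an almost monotone normalized margin follows [17], and the use of a Łojasiewicz inequality for convergence in direction follows [18]. Lemma 2(ii) adapts the boundedness of scaled projections [19] to vectors that move with the weights. The exchange argument in Lemma 3(ii) is of the kind used in [20]. Positive constants $C,c,\epsilon$ may change from line to line. They never depend on time or on the point of evaluation.

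The induction requires a more general setting. A *system* is a Euclidean space $X\ne\{0\}$ together with finitely many lists $(s_1,\dots,s_n)$ of linear forms, whose differences within lists span $X$. We identify forms with vectors, and the length $n\ge1$ may vary between lists.

For each list define $\Lambda_y,M_y,r_y$ as in Section 2, and put $r_y^\infty=s_y-M_{y-1}$. Let $k$ run over all positions $y\ge2$ of all lists, and set

$$w_k=w(r_k),\qquad G=\sum_k\frac{\nabla r_k\nabla r_k^T}{w_k},\qquad N=\sum_k|r_k^\infty|,\qquad W=\sum_k2\log\big(2\cosh(r_k/2)\big).$$

Write $\|h\|_G^2=h^TGh$. The training set is a system with $G=2\Sigma$. We use throughout that $\max\{2,|r|\}\le w(r)\le|r|+2$ and that $w'$ is bounded.

**Lemma 1.** *(i) The contribution of a list to $N(u)$ lies between $\delta$ and $(n-1)\delta$, where $\delta=\max_ys_y(u)-\min_ys_y(u)$. In particular $W(\xi)=N(\xi)+O(1)$ and $W(\xi)\asymp1+|\xi|$.*

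*(ii) For all $\xi,u\in X$ and all $t_k\in[0,1]$,*
$$\sum_kt_k\tanh\big(r_k(\xi)/2\big)\,\langle\nabla r_k(\xi),u\rangle\le N(u).$$

*Proof.* (i) Appending a number to a list increases the range by at most its distance from any chosen point in the convex hull of the earlier numbers. Choosing $M_{y-1}(u)$ gives the lower bound. The upper bound holds term by term.

(ii) It suffices to treat one list. Run a tournament in which label 1 starts as the holder. For $y=2,\dots,n$, label $y$ challenges the holder and wins with probability $\sigma(r_y(\xi))$, independently of the past. Before match $y$, the holder is $i<y$ with probability $e^{s_i(\xi)-\Lambda_{y-1}(\xi)}$. Hence in match $y$,

$$\mathbb E\big[s_{\rm winner}(u)-s_{\rm loser}(u)\big]=\tanh(r_y(\xi)/2)\,\langle\nabla r_y(\xi),u\rangle .$$

For every outcome, $t_y(s_{\rm winner}(u)-s_{\rm loser}(u))\le M_y(u)-s_{\rm loser}(u)$, because the right side is nonnegative and $s_{\rm winner}(u)\le M_y(u)$. Each label other than the final holder loses exactly once. By (2.3), the right sides therefore sum to at most $N(u)$. ∎

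**Lemma 2.** *At every point of $X$: (i) $cI/W\preceq G\preceq CI$; (ii) $|\langle\nabla r_k,h\rangle|/w_k\le C|Gh|$ for all $h$ and $k$.*

*Proof.* (i) The gradients $\nabla r_k$ are bounded, which gives the upper bound. In the proof of Lemma 1(i), choose the point $\langle\nabla\Lambda_{y-1},h\rangle$ instead. This gives $\sum_k|\langle\nabla r_k,h\rangle|\ge c|h|$. Since $w_k\le CW$, the lower bound follows.

(ii) Suppose not. Then there is a sequence of pairs $(\xi,h)$ along which $v_k=\langle\nabla r_k,h\rangle/w_k$ satisfies $\max_k|v_k|=1$ and $\sum_kv_k\nabla r_k\to0$. Pass to a subsequence on which $v_k\to\bar v_k$ and every $r_k$ converges in $[-\infty,\infty]$. Then $\sigma_k=\sigma(r_k)$ has a limit $\bar\sigma_k$. Whether the limit of $r_k$ is finite or infinite, $(\sigma_k-\bar\sigma_k)w_k\to0$.

In each list, $\mu_y=\nabla\Lambda_y$ satisfies $\mu_1=s_1$ and $\mu_y=\mu_{y-1}+\sigma_y(s_y-\mu_{y-1})$. It therefore has a limit $\bar\mu_y$, and

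$$\langle\mu_y-\bar\mu_y,h\rangle=(1-\bar\sigma_y)\langle\mu_{y-1}-\bar\mu_{y-1},h\rangle+(\sigma_y-\bar\sigma_y)w_yv_y .$$

By induction on $y$, this tends to zero. So the limits $\bar l_k$ of $\nabla r_k$ satisfy $\langle\bar l_k,h\rangle=w_kv_k+o(1)$. Since $\sum_k\bar v_k\bar l_k=0$, we obtain $\sum_k\bar v_kv_kw_k\to0$. But every term is eventually nonnegative, and one of them is at least $2-o(1)$. ∎

A *soft maximum* is a function

$$\psi(\xi)=\max_{p\in P}\{p^TA\xi+H(p)\},\qquad P=\{p\ge0:\ Bp=b\}\neq\emptyset .$$

Here $H$ is the entropy, and the constraints include $\sum_ip_i=1$. The maximizer $p(\xi)$ is unique, and $\psi$ is $C^1$ with bounded gradient $A^Tp(\xi)$. Put $\psi^\infty(\xi)=\max_{p\in P}p^TA\xi$, so that $\psi=\psi^\infty+O(1)$. Each $\Lambda_y$ is a soft maximum, with $\Lambda_y^\infty=M_y$.

**Lemma 3.** *(i) If $\psi^\infty(\xi)=\psi^\infty(h)+\psi^\infty(\xi-h)$, then $\langle\nabla\psi(\xi),h\rangle=\psi^\infty(h)+O(1)$.*

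*(ii) If $p,p'$ are the maximizers at the same $\xi$ for feasible right sides $b,b'$, then $|p-p'|\le C|b-b'|$, where $C$ depends only on $B$.*

*Proof.* (i) We have $p^TA\xi\ge\psi^\infty(\xi)-C$ and $p^TA(\xi-h)\le\psi^\infty(\xi-h)$. Hence $\psi^\infty(h)-C\le p^TAh\le\psi^\infty(h)$.

(ii) Let $K$ be the closed cone of vectors $z$ such that each $z_i$ is a nonnegative multiple of $p_i-p_i'$. Suppose $0\ne z\in K\cap\ker B$. For small $t>0$, the points $p-tz$ and $p'+tz$ are feasible for $b$ and $b'$ respectively. By strict concavity of $-x\log x$, the sum of their objectives exceeds that of $p$ and $p'$, a contradiction. Thus $K\cap\ker B=\{0\}$, and compactness gives $|z|\le C_K|Bz|$ on $K$. Finally, $p-p'\in K$, and there are finitely many such cones. ∎

A *potential* for a system is a function

$$F=\ell-\psi+\sum c_y\Lambda_y. \tag{A.1}$$

Here $\ell$ is linear, $\psi$ is a soft maximum, and the sum runs over all positions of all lists, with real coefficients. Define $F^\infty$ term by term.

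A function $e(\tau)$ on a half-line is *negligible* if $\int^\infty \exp(\epsilon\tau)|e(\tau)|^2d\tau<\infty$ for some $\epsilon>0$. A *trajectory* is a locally Lipschitz curve $\xi(\tau)$ on a half-line such that, almost everywhere,

$$G\dot\xi=\sum_kv_k\nabla r_k=\nabla F+e,\qquad v_k:=\dot r_k/w_k, \tag{A.2}$$

with $F$ a potential and $e$ negligible.

**Lemma 4.** *Every trajectory satisfies one of the following.*

*(a) $\log W=o(\tau)$, and every $v_k$ is in $L^2$.*

*(b) There are $\nu>0$ and $\bar\xi\ne0$ with $\xi=e^{\nu\tau}(\bar\xi+O(e^{-\epsilon\tau}))$ and $F^\infty(\bar\xi)=\nu N(\bar\xi)$. Moreover, $v_k-\nu\operatorname{sign}r_k^\infty(\bar\xi)$ is negligible whenever $r_k^\infty(\bar\xi)\ne0$.*

*Proof.* **Step 1: identities.** By Lemma 2, $|v_k|\le C(1+|e|)$ and $|\dot\xi|\le CW(1+|e|)$. Lemma 3(i) with $h=\xi$ gives

$$\langle\nabla r_k,\xi\rangle=r_k+O(1),\qquad\langle\nabla F,\xi\rangle=F+O(1),\qquad\|\xi\|_G^2=W+O(1).$$

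Put $\omega=|e|+|e|^2$, so that $\int^\infty e^{\epsilon\tau}\omega\,d\tau<\infty$ for small $\epsilon$. Pairing (A.2) with $\xi$ and with $\dot\xi$ gives

$$\dot W=\sum_kr_kv_k=F+O(1+|e|W),\qquad\dot F=\|\dot\xi\|_G^2+O(\omega W). \tag{A.3}$$

Define

$$R=F/W,\qquad\mathcal E=\|\dot\xi-R\xi\|_G^2/W,\qquad\zeta=\omega+1/W .$$

The ratio $R$ is bounded. Expanding the square gives $\mathcal E=\|\dot\xi\|_G^2/W-R^2+O(\zeta)$. Hence

$$\dot W/W=R+O(\zeta),\qquad\dot F/W=R^2+\mathcal E+O(\zeta),\qquad\dot R=\mathcal E+O(\zeta). \tag{A.4}$$

**Step 2: subexponential growth.** Suppose $\log W=o(\tau)$. Then $\omega W$ is integrable, so $I(\tau)=\int^\tau\|\dot\xi\|_G^2$ equals $F+O(1)$. Since $\|\dot\xi\|_G^2=\sum_kw_kv_k^2\ge2\sum_kv_k^2$, alternative (a) holds if $I$ is bounded.

Assume instead that $I\to\infty$, so that also $W\to\infty$. By (A.3), after subtracting a constant from $I$ we have $\dot W\ge I-C|e|W$. Let $q=\|\dot\xi\|_G/\sqrt W$, which is at most $C(1+|e|)$. Cauchy–Schwarz and $\sum_kr_k^2/w_k\le W$ give $\dot W\le qW$. Therefore

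$$\dot I=q^2W\ge q\dot W\ge qI-C\omega W .$$

Once $I\ge1$, this yields $(\log I)'\ge(\log W)'-C\omega W$. Hence $\liminf R>0$, and by (A.4), $W$ grows exponentially. This is a contradiction.

**Step 3: exponential growth persists.** Otherwise $\limsup\tau^{-1}\log W>3a$ for some $a>0$. Then there are arbitrarily late times at which $R\ge2a$ and $W$ is arbitrarily large. If there were not, (A.4) would eventually give $(\log\max\{W,W_0\})'\le3a+C\omega$ for a large constant $W_0$.

Take such a time $\tau_1$, and let $W_1=W(\tau_1)$. As long as $R\ge a$ and $W\ge W_1/3$, (A.4) gives

$$W\ge\tfrac12W_1e^{a(\tau-\tau_1)/2},\qquad R\ge2a-C\int_{\tau_1}^\infty\omega-\frac{C}{aW_1}\ge\frac{3a}2 .$$

These bounds therefore hold for all $\tau\ge\tau_1$, and $\int^\infty e^{\epsilon\tau}\zeta\,d\tau<\infty$. Since $R$ is bounded, (A.4) shows that $\mathcal E$ is integrable, that $R$ has a limit $\nu>0$, and that

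$$J(\tau):=\int_\tau^\infty\mathcal E=\nu-R+O(e^{-\epsilon\tau}). \tag{A.5}$$

**Step 4: a Łojasiewicz inequality.** Cover $X$ by finitely many polyhedral cones, on each of which $\psi^\infty$ and all $M_y$ are linear and no $r_k^\infty$ changes sign. Fix finitely many generators for each cone, normalized by $N=1$.

Write $\xi=\sum_ia_iz_i$ with $a_i\ge0$, using the generators of a cone that contains $\xi$. Let $h$ be the sum of those terms for which $F^\infty(z_i)<\nu$. As there are finitely many generators, there is a fixed $g>0$ with

$$F^\infty(h)\le(\nu-2g)N(h),\qquad F^\infty(\xi)\ge\nu N(\xi)-CN(h). \tag{A.6}$$

Both $h$ and $\xi-h$ lie in the cone, so Lemma 3(i) gives

$$\langle\nabla F,h\rangle=F^\infty(h)+O(1),\qquad\langle\nabla r_k,h\rangle=r_k^\infty(h)+O(1)=O(w_k).$$

Also $\langle\nabla r_k,\xi\rangle/w_k=\pm1+O(1/w_k)$, with the sign chosen so that $\pm r_k^\infty\ge0$ on the cone. It follows that

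$$\langle G\xi,h\rangle=N(h)+O(1),\qquad\|h\|_G^2\le C(N(h)+1).$$

Once $R\ge\nu-g$, (A.2) and the first inequality in (A.6) give

$$gN(h)-CW\zeta\le\langle G(R\xi-\dot\xi),h\rangle\le C\sqrt{W\mathcal E\,(N(h)+1)} .$$

Thus $N(h)\le CW(\mathcal E+\zeta)$. The second inequality in (A.6) now gives $\nu-R\le C(\mathcal E+\zeta)$.

**Step 5: convergence.** By (A.5) and Step 4,

$$\dot J=-\mathcal E\le-cJ+C\zeta+Ce^{-\epsilon\tau}.$$

So $J$ and $R-\nu$ decay exponentially, and $\sqrt{\mathcal E}$ is negligible. By (A.4), $e^{-\nu\tau}W$ has a positive limit. Lemma 2(i) gives

$$|\dot\xi-\nu\xi|\le CW\big(\sqrt{\mathcal E}+|R-\nu|\big).$$

Hence the derivative of $e^{-\nu\tau}\xi$ is negligible, and $e^{-\nu\tau}\xi$ converges exponentially fast to some $\bar\xi\ne0$. Since $R\to\nu$, we have $F^\infty(\bar\xi)=\nu N(\bar\xi)$. Finally, if $r_k^\infty(\bar\xi)\ne0$, then $w_k\asymp e^{\nu\tau}$, and the last claim follows from

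$$v_k=\nu\langle\nabla r_k,\xi\rangle/w_k+\langle\nabla r_k,\dot\xi-\nu\xi\rangle/w_k .\qquad∎$$

In case (b), Lemma 4 does not describe the *tied* indices, those with $r_k^\infty(\bar\xi)=0$. The next lemma covers them.

**Lemma 5.** *For every trajectory there are numbers $\nu_k\ge0$ such that*
$$\tau^{-1}\log(1+|r_k|)\to\nu_k,\qquad v_k-\nu_k\tanh(r_k/2)\in L^2 .$$

*Proof.* We use induction on $\dim X$. In case (a) of Lemma 4, take every $\nu_k=0$. In case (b), take $\nu_k=\nu$ for the untied indices. If there are no tied indices, we are done. Otherwise we show that the tied indices form a trajectory of a smaller system.

*The smaller system.* In each list, take the positions with $s_y(\bar\xi)=M_y(\bar\xi)$ and group them by this value. A group $y_0<\dots<y_m$ defines a new list $(s_{y_i}-s_{y_0})_{i=0}^m$. The tied indices are exactly the group members other than the first. Let $r_k'$ be the corresponding functions of the new lists, and put $v_k'=\dot r_k'/w(r_k')$.

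Let $X'$ be the span of the new forms and $V$ its orthogonal complement. Since $\bar\xi\in V$, we have $\dim X'<\dim X$.

*The equation.* The positions $i\le y$ that maximize $s_i(\bar\xi)$ form an initial segment of one group. Along the trajectory, all other positions $i\le y$ lie at least $ce^{\nu\tau}$ below them. Hence $\Lambda_y$ equals $s_{y_0}$ plus the log-sum-exp of a prefix of a new list, up to an error $O(\exp(-ce^{\nu\tau}))$ in both value and gradient.

For tied $k$, the same error bound therefore holds for $r_k-r_k'$. Since $|\dot\xi|\le Ce^{\nu\tau}(1+|e|)$, both $v_k-v_k'$ and $v_k\nabla r_k-v_k'\nabla r_k'$ are negligible. If $X'=\{0\}$, each $r_k'$ is constant and we can take $\nu_k=0$. So assume $X'\ne\{0\}$.

In (A.2), replace each untied $v_k$ by $\nu\operatorname{sign}r_k^\infty(\bar\xi)$ and move these terms to the right. We obtain

$$\sum_{k\ \rm tied}v_k'\nabla r_k'=\ell'-A^Tp(\xi)+\sum c_y'\nabla\Lambda_y'+e'. \tag{A.7}$$

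Here $\ell'$ and the $c_y'$ are constant, the $\Lambda_y'$ belong to the new lists, and $e'$ is negligible.

*Removing the dependence on $V$.* Only $p(\xi)$ in (A.7) still depends on the component of $\xi$ in $V$. Projecting (A.7) onto $V$ shows that $\Pi_VA^Tp(\xi)-\Pi_V\ell'$ is negligible. By compactness, the polytope

$$P'=\{p\in P:\ \Pi_VA^Tp=\Pi_V\ell'\}$$

is therefore nonempty. Let $p'(\xi)$ maximize $p^TA\xi+H(p)$ over $P'$.

The point $p(\xi)$ maximizes the same objective over the slice of $P$ on which $\Pi_VA^Tp=\Pi_VA^Tp(\xi)$. By Lemma 3(ii), $p(\xi)-p'(\xi)$ is negligible. Moreover $p'(\xi)=p'(\Pi_{X'}\xi)$, since adding an element of $V$ to $\xi$ changes the objective on $P'$ by a constant.

Substitute $p'$ for $p$ in (A.7) and project onto $X'$. This shows that $\Pi_{X'}\xi$ is a trajectory of the new system, with a potential of the form (A.1). The induction hypothesis gives the claim for $r_k',v_k'$, and hence for $r_k,v_k$. ∎

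**Theorem 2** (restated). *The iterates (2.2) satisfy $\theta^t/\log t=u^*+O((\log t)^{-c})$ for a solution $u^*$ of (2.4), and $L(\theta^t)\sim N^*/(2\eta t\log t)$.*

*Proof.* **Step 1: the iterates form a trajectory.** Write $L_t=L(\theta^t)$, $\rho_t=-\log L_t$ and $\Delta_t=\theta^{t+1}-\theta^t$. Theorem 1 gives, with norms taken at $\theta^t$,

$$L_t-L_{t+1}\ge(1-\eta/2)\,\|\nabla L\|_{\Sigma^{-1}}\|\Delta_t\|_\Sigma,\qquad\|\Delta_t\|_\Sigma=\eta\|\nabla L\|_{\Sigma^{-1}} .$$

The vector $-\nabla L$ is a combination of the vectors $f_{x_j}(y_j)-f_{x_j}(y)$, $y\neq y_j$, with positive weights. On $\{L\le L_0\}$ the total weight is $\asymp L$. Pairing with a separating $u$ shows that $|\nabla L|\asymp L$ on this set. By Lemma 2(i), $L_t-L_{t+1}\ge cL_t^2$. Thus $L_t\to0$, and

$$\rho_{t+1}-\rho_t\ge(L_t-L_{t+1})/L_t\ge c\|\Delta_t\|_\Sigma\ge c'L_t. \tag{A.8}$$

Lemma 2(i) also gives

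$$\sqrt{1+|\theta^{t+1}|}-\sqrt{1+|\theta^t|}\le C\|\Delta_t\|_\Sigma,\qquad|\Delta_t|\le C(1+|\theta^t|)L_t .$$

The first inequality and (A.8) give $|\theta^t|=O(\rho_t^2)$. The second shows that $\tau_t=2\eta\sum_{i<t}L_i$ tends to infinity, since otherwise $\theta^t$ would be bounded. By (A.8), $\rho_t\ge c\tau_t-C$.

Let $\xi$ be the piecewise linear curve with $\xi(\tau_t)=\theta^t$, and let

$$F=-\log\sum_j\sum_{y\ne y_j}e^{s_{jy}-s_{jy_j}} .$$

This is a concave potential with $F^\infty=\gamma$. As $L\to0$, we have $F=-\log L+O(L)$ and $\nabla F=-\nabla L/L+O(L)$.

On $(\tau_t,\tau_{t+1})$ we have $G(\theta^t)\dot\xi=-\nabla L(\theta^t)/L_t$, with $|\dot\xi|=O(\rho_t^2)$ and $|\xi-\theta^t|=O(\rho_t^2L_t)$. Both $G$ and $\nabla F$ are globally Lipschitz, so (A.2) holds with

$$|e|=O(\rho_t^4L_t)=O(e^{-\epsilon\tau}). \tag{A.9}$$

**Step 2: the limit is optimal.** The gradient $\nabla F$ is a convex combination of the vectors $f_{x_j}(y_j)-f_{x_j}(y)$, $y\neq y_j$. Hence $\langle\nabla F,u\rangle\ge\gamma(u)$ for every $u$. By separability $\nabla F\notin L^2$, which excludes case (a) of Lemma 4.

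So case (b) holds, and the exponents of Lemma 5 satisfy $0\le\nu_k\le\nu$. By (A.2), Lemma 5 and Lemma 1(ii), for every $u$ there is a function $\phi\in L^2$ such that

$$\gamma(u)\le\langle\nabla F,u\rangle=\sum_k\nu_k\tanh(r_k/2)\langle\nabla r_k,u\rangle+\phi\le\nu N(u)+\phi .$$

A function in $L^2$ of a half-line cannot stay above a positive constant. Hence $\gamma(u)\le\nu N(u)$ for all $u$, and equality holds at $\bar\xi$. Therefore $\nu=1/N^*$, and $u^*=\bar\xi/\gamma(\bar\xi)$ solves (2.4). Since $\rho_t=\gamma(\theta^t)+O(1)\asymp e^{\nu\tau_t}$,

$$\theta^t/\rho_t=u^*+O(\rho_t^{-c}). \tag{A.10}$$

**Step 3: the exact rate.** Let $z=G^{-1}\nabla F$ and $Q=\langle\nabla F,z\rangle$. By Lemma 2, $|z|$ and $Q$ are $O(W)$, and $\tilde v_k=\langle\nabla r_k,z\rangle/w_k$ is bounded. Differentiation gives

$$\langle\nabla Q,z\rangle=2z^T\nabla^2F\,z-2\sum_k\tilde v_k\,z^T\nabla^2r_k\,z+\sum_kw'(r_k)\,w_k\tilde v_k^3 .$$

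The first term is nonpositive, and the last is $O(W)$. Theorem 1, applied to a prefix of a list, gives $0\preceq-\nabla^2r_k\preceq G$, so the middle term is $O(Q)$. Thus $\langle\nabla Q,z\rangle\le CW$.

Also $|\nabla Q|\le CW^2$ and $|\dot\xi-z|\le CW|e|$, while $W^3|e|\to0$ by (A.9). Hence $\dot Q\le CW$, and by (A.4), $(Q/W)'\le C$.

Since $\dot F=Q+O(W|e|)$, (A.4) gives $Q/W=\nu^2+\mathcal E+o(1)$. Suppose $Q/W\ge\nu^2+3\delta$ at arbitrarily late times, for some $\delta>0$. Then $\mathcal E\ge\delta$ on an interval of length $\delta/C$ before each sufficiently late such time. This contradicts the integrability of $\mathcal E$. So $Q/W\to\nu^2$, and $\dot F/F\to\nu$.

With $F_t=F(\theta^t)$, it follows that $F_{t+1}-F_t\sim2\eta\nu F_te^{-F_t}$. The increments of $e^{F_t}/F_t$ therefore tend to $2\eta\nu$, so $e^{F_t}/F_t\sim2\eta\nu t$. This gives

$$L_t\sim\frac1{2\eta\nu\,t\log t},\qquad\rho_t=\log t+O(\log\log t).$$

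Together with (A.10) and $\nu=1/N^*$, this proves the theorem. ∎

## B Proof for Theorem 3: label order

*Part 1.* The range of the scores of a sample does not depend on the order. By Lemma 1(i), the gauges of two orders are within a factor $n-1$ of each other.

For sharpness, take one sample with $f_x(y)=e_y$, restricted to the span of the differences. If its observed label is first, then $N$ is the sum of its $n-1$ margins on the feasible set, so $N^*=n-1$. If it is last, then $N$ is at least the range, which is at least 1, and $N=1$ when all margins equal 1. So $N^*=1$.

*Parts 2 and 3.* On the feasible set of (2.4), the observed label has the largest score. Moving it to the end leaves $M_{jy}$ unchanged before its old position, and cannot increase $M_{jy}$ from that position on. By the second form of (2.3), $N$ does not increase.

If every observed label is first, then $M_{jy}=s_{jy_j}$ for all $y$. This is the largest possible value of each $M_{jy}$, and it makes $N$ the sum of all margins.

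*Part 4* is proved in Section 3. ∎

## C Proof for Theorem 4: slow convergence of the margin

Let $\theta=(a,b)$ and $m=2b+\kappa a/2$. The first sample has scores $(0,a,b)$ and label 3. The second has scores $(0,-m,-m)$ and label 1. With $a_+=\max(a,0)$, we have $\gamma=\min\{b-a_+,m\}$. Where $\gamma>0$,

$$N-5(b-a_+)=|a|+4a_++\kappa a\asymp|a|. \tag{C.1}$$

Hence $N^*=5$, and $u^*=(0,1)$ is the only solution of (2.4). In the notation of Section A, $\nu=1/5$, and the only tied index is $r_{12}=a$.

Up to negligible terms, Lemma 4(b) gives $v_{13}=1/5$ and $v_{22}=v_{23}=-1/5$, and we also have $\partial_aF=-\sigma(a)$. The first coordinate of (A.2) therefore reads

$$v_{12}=-\tfrac15\big(\kappa+4\sigma(a)\big)+\text{negligible}.$$

By Lemma 5,

$$\nu_{12}\tanh(a/2)+\tfrac15\big(\kappa+4\sigma(a)\big)\in L^2 .$$

This forces $\nu_{12}>0$, so $|a|\to\infty$. It then forces $a\to-\infty$ and $\nu_{12}=\kappa/5$. Since $b\asymp e^{\tau/5}$, we get $|a|=b^{\kappa+o(1)}$.

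By Theorem 2, $b\sim\log t$, and eventually $\gamma=b$. Now (C.1) gives

$$N/\gamma-5\asymp|a|/b=(\log t)^{\kappa-1+o(1)} .\qquad∎$$
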